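\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\bff}{\mathbf{f}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Residual-NTK Alignment from Random Initialization\\ and Tight Loss Curves at Near-Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marreddy and Liu showed that the training loss of a wide network follows the curve $\tr[(I-\eta K)^{2t}K]$, where $K$ is the Neural Tangent Kernel (NTK). Their theorem assumes that the initial residual is aligned with the NTK spectrum, has an additive error, and needs width of order $\lambda_{\min}^{-(6L+4)}$ at depth $L$. We remove all three restrictions. For the usual smooth activations, we prove that the random initial output is aligned with the NTK in mean square, up to a polylogarithmic factor, on every dataset. We then show that gradient descent follows a deterministic full-spectrum loss curve with relative error, for arbitrary bounded labels. The required width is determined by an effective dimension and the loss level, and does not involve $\lambda_{\min}$. It is optimal up to one logarithm over the class of problems considered. The main tool bounds the distance between a network and its linearization by the area under the linearized loss curve.
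\end{abstract}

\section{Introduction}

Wide neural networks trained by gradient descent (GD) behave like linear models whose kernel is the Neural Tangent Kernel \cite{jacot,lee}. This gives convergence guarantees for a non-convex problem \cite{du,allenzhu}. The classical guarantees are governed by the smallest eigenvalue $\lambda_{\min}$ of the NTK matrix $K$, and they say little when that eigenvalue is tiny.

Marreddy and Liu \cite{ML} recently gave a much more accurate description. They observed that the initial residual $r_0$ satisfies $(v_i^\top r_0)^2\sim\lambda_i$ along the eigenpairs $(\lambda_i,v_i)$ of the NTK. Assuming this \emph{Residual-NTK alignment}, they proved that the loss is proportional to $\tr[(I-\eta K)^{2t}K]$ up to an additive error. Three issues remain. First, the alignment is a hypothesis, and its exponent is supported only by experiments. Second, $\lambda_{\min}$ has left the rate but still enters the width, with exponent $6L+4$. Third, an additive error is uninformative once the loss is small. We therefore ask:

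\medskip
\emph{Does the full-spectrum loss curve hold without an alignment hypothesis, and what width does it need?}
\medskip

Two facts lead to the answer. The first is that alignment comes from the initialization. The ratio between $\lambda_i$ and the variance of the initial output along $v_i$ is an average Hermite degree, and we show that this degree is at most polylogarithmic. The second is that the deviation of a network from its linearization is controlled by the area under its loss curve. Alignment makes this area an effective dimension, however small $\lambda_{\min}$ is.

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
Let $K$ and $\Sigma$ be the infinite-width NTK and output covariance of a smooth deep network on $n$ samples. Put $P=I-\eta K$, $\mu=1/(\eta T)$ and
\[
\Lambda_t=\|P^ty\|^2+\tr[P^{2t}\Sigma],\qquad
D_T=1+\tr[K(K+\mu I)^{-1}]+y^\top(K+\mu I)^{-1}y .
\]
If the width satisfies $m/\log m\gtrsim nD_T^2/\Lambda_T$, then for each $1\le t\le T$ the loss satisfies $\Loss(w_t)\asymp\Lambda_t$ with high probability. For the usual smooth activations, $\tr[P^{2t}\Sigma]$ equals $\tr[P^{2t}K]$ up to a polylogarithmic factor.
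\end{theorem}

Since $\Lambda_T/n$ is the predicted mean squared error, the width is the squared effective dimension divided by that error.

\medskip
\noindent{\bf Our contributions.}
\begin{itemize}[leftmargin=*]
\item We prove alignment with exponent $1$ for the initial output, for every dataset, depth and width (Theorem \ref{thm:align}).
\item We bound the linearization error by the area under the loss curve (Theorem \ref{thm:area}). Under the hypotheses of \cite{ML}, this gives their conclusion at all times with a width free of $\lambda_{\min}$ (Corollary \ref{cor:ML}). We also give a version for ReLU networks.
\item We prove two-sided loss bounds with relative error and no alignment hypothesis (Theorem \ref{thm:main}).
\item We show that the width in these bounds is worst-case optimal up to the factor $\log m$ (Theorem \ref{thm:lower}).
\end{itemize}

\subsection{Related works}

\textbf{Optimization theories in the NTK regime:}
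Full-spectrum bounds at finite width go back to \cite{arora}, where the width is polynomial in $n$ and $1/\lambda_{\min}$. Another line of work replaces $\lambda_{\min}$ by the normalized training time $s=n\eta T$ \cite{chizat,bowman}. The closest result to our Theorem \ref{thm:area} is due to Boix-Adser\`a and Littwin \cite{BL}. For gradient flow on smooth models, their bound gives a root-mean-square linearization error of order $s/\sqrt m$, and they prove that it is tight for a scalar model. We replace the product of time and initial loss in their bound by the area under the loss curve, which is never larger and can stay bounded as $s\to\infty$. We also treat discrete steps and ReLU, which they leave open.

For deep smooth networks, Zhou et al.\ \cite{zhou} bound the squared distance to infinite-width kernel GD by $\tilde O(ds^4/m)$ in input dimension $d$. Our bound is $\tilde O(D_T^2/m)$, where always $D_T=O(1+s)$. To reach error $s^{-2r}$ with $r<1/2$, their width scales as $s^{4+2r}$, and that of Nguyen and M\"ucke \cite{NM} for one hidden layer scales as $s^{3-4r}$. In Corollary \ref{cor:time} it scales as $s^{2-2r}$. Those two works control the population error from a symmetrized initialization. We control the training error from the standard initialization, so our results do not imply their statistical guarantees.

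\textbf{NTK alignment:}
Alignment of labels with the top eigenvectors was observed in \cite{arora}, and the Residual-NTK alignment is due to \cite{ML}. At infinite width, $\Lambda_t/2$ is the mean loss of the Gaussian process dynamics of \cite{lee}. Power laws for such curves were derived in \cite{VY}. The spectra of $\Sigma$ and $K$ have been compared on the sphere \cite{BB,HS}, and \cite{CLL} determines the smoothness of the initial ReLU network relative to its NTK. These works concern infinite width in a fixed dimension. Theorem \ref{thm:align} holds at finite width, with constants independent of the data and the dimension.

\section{Background}

We consider a fully-connected network with $L$ hidden layers of width $m\ge3$:
\[
h^0=\sqrt m\,x,\qquad z^l=W^lh^{l-1}/\sqrt m,\qquad h^l=\sigma(z^l),\qquad f(w;x)=a^\top h^L/\sqrt m .
\]
All parameters $w=(W^1,\dots,W^L,a)$ are trained, and $w_0$ has independent $N(0,1)$ entries. The data $(x_i,y_i)_{i\le n}$ are fixed, with $\|x_i\|\le1$ and $|y_i|\le B$ for some $B\ge1$. Inputs may coincide. Let $\bff(w)\in\R^n$ be the output vector, $J(w)$ its Jacobian, and $\Loss(w)=\frac12\|\bff(w)-y\|^2$. With $r_t=\bff(w_t)-y$, GD is
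\[
w_{t+1}=w_t-\eta J(w_t)^\top r_t .
\]
We use three nested assumptions on the activation.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $\sigma\in C^2$ and $|\sigma(0)|,\|\sigma'\|_\infty,\|\sigma''\|_\infty\le B$.
\item (A1) holds. If $L\ge2$, also $\sigma\in C^5$ and $\|\sigma^{(k)}\|_\infty\le B$ for $k=3,4,5$.
\item (A2) holds, and $\|\sigma^{(k)}\|_\infty\le(Bk)^{Bk}$ for all $k\ge1$.
\end{enumerate}
By Cauchy's estimates, (A3) holds for some $B$ if $\sigma'$ is bounded and holomorphic on a strip around $\R$. This covers tanh, sigmoid, softplus, SiLU, GELU and sine.

The letter $C$ denotes constants that depend only on $L$ and $B$ and may change between occurrences. Constants $C_\gamma$ may also depend on a failure probability $\gamma$. For matrices, $\|\cdot\|$ is the operator norm. We write
\[
H=C_0\sqrt{n\log m/m},
\]
where $C_0=C_0(L,B)\ge1$ is fixed in Lemma \ref{lem:jac}.

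\textbf{Neural Tangent Kernel (NTK).}
The NTK at initialization is $K_0=J(w_0)J(w_0)^\top$. Put $K_m=\E K_0$ and $\Sigma_m=\E[\bff(w_0)\bff(w_0)^\top]$. Under (A2) these converge as $m\to\infty$ to the infinite-width NTK $K$ and covariance $\Sigma$ (Lemma \ref{lem:bias}). The result we improve is the following. We state it for $K_0$, the kernel used in its proof.

\begin{proposition}[Theorem 4.5 of \cite{ML}]\label{prop:ML}
Let $\Loss$ be $\beta$-smooth and $f$ be $\beta_f$-smooth, with $\beta,\beta_f,\Loss(w_0)\ge1$. Suppose that for some $c\gg\delta>0$ the eigenpairs of $K_0$ satisfy
\begin{equation}\label{eq:cond}
(c-\delta)\lambda_i\le(v_i^\top r_0)^2\le(c+\delta)\lambda_i\qquad\text{for all }i.
\end{equation}
Let $\varepsilon\in(0,1)$, $R=8\beta\sqrt{\Loss(w_0)}/\lambda_{\min}$ and $\eta\le(2\beta+\beta_f\sqrt{2\Loss(w_0)})^{-1}$. If $m=\tilde\Omega(nR^{6L+2}\lambda_{\min}^{-2}\varepsilon^{-2})$, then for all $t$,
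\begin{equation}\label{eq:ML}
(c-\delta)\tau^0_t-\varepsilon\le2\Loss(w_t)\le(c+\delta)\tau^0_t+\varepsilon,\qquad \tau^0_t=\tr[(I-\eta K_0)^{2t}K_0].
\end{equation}
\end{proposition}

\section{Residual-NTK Alignment at Random Initialization}

The initial output has mean zero. Hence for a fixed vector $v$,
\[
\E(v^\top r_0)^2=(v^\top y)^2+v^\top\Sigma_mv .
\]
The inequality $\Sigma_m\preceq K_m$ is well known, since $\Sigma_m$ is the output layer's contribution to $K_m$. We show that it can almost be reversed.

\begin{theorem}[Alignment]\label{thm:align}
Assume (A3). Let $V$ be a fixed matrix with $n$ columns and $\|V\|\le1$, and suppose $\tau=\tr[VK_mV^\top]>0$. Then
\[
\frac{\tau}{C\log^C(e+n/\tau)}\le\tr[V\Sigma_mV^\top]\le\tau .
\]
The same holds with $(K,\Sigma)$ in place of $(K_m,\Sigma_m)$. In particular, each eigenpair of $K_m$ with $\lambda_i>0$ satisfies
\[
(v_i^\top y)^2+\frac{\lambda_i}{C\log^C(e+n/\lambda_i)}\le\E(v_i^\top r_0)^2\le(v_i^\top y)^2+\lambda_i .
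\]
\end{theorem}
The proof is in Appendix \ref{app:align}.

\begin{remark}
Wherever $(v_i^\top y)^2=O(\lambda_i)$, the mean-square residual has slope $1$ against $\lambda_i$ on a log-log scale, up to a $\log\log$ correction. This is the slope measured in \cite{ML}, where the labels themselves had slope $2$.
\end{remark}

\begin{remark}
The logarithmic factor cannot be replaced by a constant. Take $L=1$, $\sigma=\sin+\cos$, and $n=2k$ equally spaced points on the unit circle. With $u=x^\top x'$, the kernels are $\Sigma=e^{u-1}$ and $K=(1+u)e^{u-1}$. The coefficient of $u^j$ in $K$ is thus $j+1$ times that in $\Sigma$. The unit vector $v$ with alternating entries $\pm n^{-1/2}$ is an eigenvector of $K$, with eigenvalue $\lambda$, say. The quadratic form of the kernel $u^j$ at $v$ is nonnegative, vanishes for $j<k$, and equals $2^{1-k}n$ for $j=k$. So $v^\top\Sigma v\le\lambda/(k+1)$, while $\log(n/\lambda)=O(k\log k)$.
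\end{remark}

\section{Sharper Optimization Theory for Wide Neural Networks}

We first compare the network with its linearization. Define the linearized residual and the area under its squared norm:
\[
\bar r_t=(I-\eta K_0)^tr_0,\qquad A_t=\eta\sum_{s<t}\|\bar r_s\|^2 .
\]

\begin{theorem}[Area bound]\label{thm:area}
Assume (A1). With probability at least $1-2m^{-4}$, the following hold for every $\eta>0$ with $\eta\|K_0\|\le1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $H^2A_t\,\eta t\le150^{-2}$, then $\|r_t-\bar r_t\|\le160HA_t$.
\item If $\Loss(w_t)$ is nonincreasing in $t$, then $\|r_t-\bar r_t\|\le460HA_t$ for all $t\ge0$.
\item If $K_0\succ0$ and $H^2r_0^\top K_0^{-1}r_0\le10^{-8}\lambda_{\min}(K_0)$, then $\Loss(w_t)$ is nonincreasing and tends to $0$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:area}. Part (b) removes $\lambda_{\min}$ from Proposition \ref{prop:ML}.

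\begin{corollary}\label{cor:ML}
On the event of Theorem \ref{thm:area}, suppose that $\eta\|K_0\|\le1$, that the loss is nonincreasing, and that \eqref{eq:cond} holds with $\delta\le c/3$. Put $N_t=\sum_i\min\{1,\eta t\lambda_i\}\le n$. Then for all $t\ge0$,
\[
\sqrt{(c-\delta)\tau^0_t}-920cHN_t\le\sqrt{2\Loss(w_t)}\le\sqrt{(c+\delta)\tau^0_t}+920cHN_t .
\]
Moreover, \eqref{eq:ML} holds for all $t$ as soon as
\begin{equation}\label{eq:MLwidth}
m/\log m\ge Cc^2n^3\Loss(w_0)/\varepsilon^2 .
\end{equation}
\end{corollary}
\begin{proof}
By \eqref{eq:cond}, $\|\bar r_t\|^2$ lies between $(c-\delta)\tau^0_t$ and $(c+\delta)\tau^0_t$. Since $\eta\lambda\sum_{s<t}(1-\eta\lambda)^{2s}\le\min\{1,\eta t\lambda\}$, we also have $A_t\le2cN_t$. Part (b) gives the first claim. It also gives
$\big|\|r_t\|^2-\|\bar r_t\|^2\big|\le1840\,cHn\|r_0\|$, which is at most $\varepsilon$ under \eqref{eq:MLwidth}.
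\end{proof}

\begin{remark}
The hypotheses of Proposition \ref{prop:ML} imply those of the corollary. Summing \eqref{eq:cond} gives $cn\le3\Loss(w_0)/\lambda_{\min}$. Hence \eqref{eq:MLwidth} is smaller than the width in Proposition \ref{prop:ML} by a factor of at least $(\beta/\lambda_{\min})^{6L+2}$, up to constants and logarithms. Smoothness and $\eta\le1/(2\beta)$ make the loss nonincreasing. Finally, $1\le\Loss(w_0)\le cn\|K_0\|$ and \eqref{eq:MLwidth} give $H\|r_0\|\le\|K_0\|/2$. The Hessian of $\Loss$ at $w_0$ and Lemma \ref{lem:jac} give $\|K_0\|\le\beta+H\|r_0\|$, so $\eta\|K_0\|\le1$. At the width of Proposition \ref{prop:ML}, part (c) also applies and gives monotonicity without global smoothness.
\end{remark}

We now drop both the alignment and the monotonicity hypotheses. From here on, $(\lambda_i,v_i)$ are the eigenpairs of the infinite-width NTK $K$. Fix an integer $T\ge1$ and put $P=I-\eta K$, $\mu=1/(\eta T)$,
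\[
\Lambda_t=\|P^ty\|^2+\tr[P^{2t}\Sigma],\qquad
D_T=1+\tr[K(K+\mu I)^{-1}]+y^\top(K+\mu I)^{-1}y .
\]
These quantities are deterministic and do not depend on $m$. The trace in $D_T$ is the effective dimension from kernel regression \cite{CDV}. Since $\tr K+\|y\|^2\le Cn$, we always have $D_T\le1+Cn\eta T$.

\begin{theorem}[Main theorem]\label{thm:main}
Assume (A2) and $\eta\|K\|\le1/2$. Let $\gamma,\varepsilon\in(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $m/\log m\ge C_\gamma(1+n\eta TD_T)$, then with probability at least $1-\gamma$,
\[
\max_{t\le T}\|r_t-P^tr_0\|\le C_\gamma D_T\sqrt{n\log m/m}.
\]
\item Suppose $\Lambda_T>0$ and
\begin{equation}\label{eq:width}
\frac m{\log m}\ge C_\gamma\frac{nD_T^2}{\varepsilon^2\Lambda_T}.
\end{equation}
Then with probability at least $1-\gamma$, $\|r_t-P^tr_0\|\le\varepsilon\sqrt{\Lambda_t}$ for all $t\le T$. Moreover, for each $1\le t\le T$, with probability at least $1-\gamma$,
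\begin{equation}\label{eq:law}
\left|\sqrt{\frac{2\Loss(w_t)}{\Lambda_t}}-1\right|\le\varepsilon+\frac{C_\gamma}{\sqrt{\eta t\Lambda_t}}
\qquad\text{and}\qquad
\frac{\Lambda_t}{C_\gamma}\le\Loss(w_t)\le C_\gamma\Lambda_t .
\end{equation}
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:main}. The term $(\eta t\Lambda_t)^{-1/2}$ accounts for the randomness of the initial output, which persists at infinite width. The second bound in \eqref{eq:law} holds whatever the size of this term.

\begin{corollary}[Trace law]
In the setting of Theorem \ref{thm:main}(b), assume (A3) and put $\tau_t=\tr[(I-\eta K)^{2t}K]$. For each $1\le t\le T$ with $\tau_t>0$, with probability at least $1-\gamma$,
\[
\frac1{C_\gamma}\left(\|P^ty\|^2+\frac{\tau_t}{\log^C(e+n/\tau_t)}\right)\le\Loss(w_t)\le C_\gamma\left(\|P^ty\|^2+\tau_t\right).
\]
\end{corollary}
\begin{proof}
Combine \eqref{eq:law} with Theorem \ref{thm:align} for $V=P^t$.
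\end{proof}
Thus, up to the logarithm, the curve of \cite{ML} is a lower bound for all labels. It is also an upper bound under the one-sided condition $(v_i^\top y)^2=O(\lambda_i)$.

\paragraph{Time complexity bound.}
The next result removes the factor $\log(1/\varepsilon)$ from the power-law iteration count in Theorem 4.8 of \cite{ML}. It needs no lower bound on the eigenvalues, and its width is independent of $n$. We scale the eigenvalues and the target loss by $n$.

\begin{corollary}\label{cor:time}
Assume (A2). Suppose $\lambda_i\le cn\,i^{-q}$ and $(v_i^\top y)^2\le c\lambda_i$ for all $i$, where $c\ge1$ and $q>1$. Let $\eta\le1/(2cn)$ and $\varepsilon,\gamma\in(0,1)$. There are $C_1,C_2$, depending only on $L,B,c,q,\gamma$, such that $\Loss(w_T)/n\le\varepsilon$ with probability at least $1-\gamma$ when
\[
T=\left\lceil\frac{C_1}{n\eta}\,\varepsilon^{-q/(q-1)}\right\rceil,\qquad \frac m{\log m}\ge C_2\,\varepsilon^{-(q+1)/(q-1)} .
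\]
\end{corollary}
\begin{proof}
Let $s=n\eta T\ge1$. Then $D_T\le1+(1+c)\sum_i\min\{1,cs\,i^{-q}\}=O(s^{1/q})$. If $m/\log m$ is at least a large multiple of $s^{1+1/q}$, Theorem \ref{thm:main}(a) gives $\|r_T-P^Tr_0\|^2=O(ns^{1/q-1})$. By \eqref{eq:mean} in the appendix, $\E\|P^Tr_0\|^2=O(nD_T/s)=O(ns^{1/q-1})$. Apply Markov's inequality, and choose first $C_1$ and then $C_2$ large.
\end{proof}

\paragraph{ReLU networks.}
The argument behind the area bound does not need second derivatives.

\begin{theorem}\label{thm:relu}
Let $\sigma(z)=\max\{z,0\}$, with the convention $\sigma'(0)=0$, and let $\|x_i\|=1$. Put
$\omega_t=C\sqrt{n\log m}\,((1+A_t)/m)^{1/6}$. With probability at least $1-m^{-4}-Cne^{-m^{1/3}/C}$,
\[
\|r_t-\bar r_t\|\le32\,\omega_t\sqrt{A_t}
\]
for all $\eta$ and $t$ such that $\eta\|K_0\|\le1$, $25A_t\le m$ and $\omega_t\sqrt{\eta t}\le1/30$.
\end{theorem}
The proof is in Appendix \ref{app:relu}.

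\section{Optimality of the Width Requirement}

Condition \eqref{eq:width} depends on the problem through the pair $(D_T,\Lambda_T/n)$. We show that it is sharp up to $\log m$ at every order of magnitude of this pair. As in the scalar example of \cite{BL}, we use slope $T^{-1/2}$ and curvature of order one. Here the example is a randomly initialized network.

\begin{theorem}\label{thm:lower}
Let $n,T\ge1$ and $\alpha\in(0,1]$ with $\alpha^2T\ge1$. There is a problem with $L=B=1$ that satisfies (A2) and $\eta\|K\|\le1/2$, has $D_T\asymp\eta T\Lambda_T\asymp\alpha^2T$ and $\Lambda_T/n\asymp\alpha^2$, and has the following property. If $m\le10^{-7}nD_T^2/\Lambda_T$, then with probability at least $0.99$,
\[
\sqrt{2\Loss(w_T)/\Lambda_T}\ge1.2\qquad\text{and}\qquad\|r_T-P^Tr_0\|\ge\sqrt{\Lambda_T}/6 .
\]
\end{theorem}
\begin{proof}
Repeating one sample $n$ times and dividing $\eta$ by $n$ changes neither the iterates nor $(D_T,\Lambda_T/n)$. So let $n=1$, and take $x=1$, $y=\alpha$, $\eta=1/2$ and $\sigma(z)=T^{-1}\sin(\sqrt Tz)$. For $Z\sim N(0,1)$,
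\[
K=\E\big[T^{-2}\sin^2(\sqrt TZ)+T^{-1}\cos^2(\sqrt TZ)\big]\in\Big[\frac1{2T},\frac1T\Big],\qquad\Sigma\le T^{-2}.
\]
Hence $P^T\in[1/2,e^{-1/4}]$, $\Lambda_T\in[\alpha^2/4,2\alpha^2]$ and $D_T\in[\alpha^2T/3,3\alpha^2T]$. The bound on $m$ then gives $\sqrt m\le\alpha T/220$.

By Markov's inequality, $\|a_0\|\le10\sqrt m$ with probability at least $0.99$. Since $|\sigma|\le1/T$, we have $|f(w_s;x)|\le\|a_s\|/T$ and $\|a_{s+1}-a_s\|\le|r_s|/(2T)$. By induction on $s\le T$,
\[
\|a_s\|\le10\sqrt m+\alpha s/T\le11\sqrt m,\qquad|f(w_s;x)|\le\alpha/20,\qquad|r_s|\le2\alpha .
\]
So $|r_T|\ge0.95\alpha$. On the other hand, $|P^Tr_0|\le1.05e^{-1/4}\alpha\le0.82\alpha$ and $\sqrt{\Lambda_T}\le e^{-1/4}\sqrt{\alpha^2+T^{-2}}\le0.78\alpha$.
\end{proof}

\section{Conclusion and Limitations}

For smooth networks, Gaussian initialization produces the Residual-NTK alignment in mean square. The resulting loss curve holds with relative error once the width exceeds the squared effective dimension divided by the mean squared error, up to a logarithm. The smallest eigenvalue enters neither the curve nor the width.

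\noindent{\bf Limitations.}
Our results concern the training loss in the NTK regime, and we do not track how constants grow with depth. The lower bound uses an activation that depends on $T$. It shows optimality over the class (A2), and a fixed activation or dataset may need less width. Theorem \ref{thm:align} does not cover ReLU, for which the eigenvalues of $\Sigma$ decay faster than those of $K$ by a power in fixed dimension \cite{BB}. We do not claim that the exponent in Theorem \ref{thm:relu} is optimal.

\begin{thebibliography}{99}
\bibitem{allenzhu} Z.~Allen-Zhu, Y.~Li, Z.~Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
\bibitem{arora} S.~Arora, S.~Du, W.~Hu, Z.~Li, R.~Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
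\bibitem{BB} A.~Bietti, F.~Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
\bibitem{BL} E.~Boix-Adser\`a, E.~Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141, 2023.
\bibitem{bowman} B.~Bowman, G.~Mont\'ufar. Implicit bias of MSE gradient optimization in underparameterized neural networks. arXiv:2201.04738, 2022.
\bibitem{CDV} A.~Caponnetto, E.~De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.
\bibitem{CW} A.~Carbery, J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem{chatterjee} S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 2009.
\bibitem{CLL} G.~Chen, Y.~Li, Q.~Lin. On the impacts of the random initialization in the neural tangent kernel theory. arXiv:2410.05626, 2024.
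\bibitem{chizat} L.~Chizat, E.~Oyallon, F.~Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem{du} S.~Du, J.~Lee, H.~Li, L.~Wang, X.~Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
\bibitem{hanin} B.~Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. \emph{JMLR} 25, 2024.
\bibitem{HS} D.~Holzm\"uller, M.~Sch\"olpple. Beyond ReLU: How activations affect neural kernels and random wide networks. arXiv:2506.22429, 2025.
\bibitem{jacot} A.~Jacot, F.~Gabriel, C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{JT} Z.~Ji, M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
\bibitem{lee} J.~Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.
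\bibitem{LZB} C.~Liu, L.~Zhu, M.~Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. NeurIPS, 2020.
\bibitem{ML} R.~Marreddy, C.~Liu. Label-NTK alignments and a tighter convergence bound in the NTK regime. arXiv:2605.25275, 2026.
\bibitem{NM} M.~Nguyen, N.~M\"ucke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044, 2023.
\bibitem{VY} M.~Velikanov, D.~Yarotsky. Universal scaling laws in the gradient descent training of neural networks. arXiv:2105.00507, 2021.
\bibitem{zhou} J.~Zhou, P.~Wang, D.~Wagner, Y.~Lei, M.~Kloft, Y.~Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

We use the following standard facts. Let $w,w'$ be independent standard Gaussian vectors. Let $g$ be locally Lipschitz, with $g$ and $\nabla g$ of polynomial growth.
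\begin{itemize}[leftmargin=*]
\item If $g=\sum_kg_k$ is the Hermite expansion by degree, then $\E\|\nabla g\|^2=\sum_kk\,\E g_k^2$. In particular $\Var g\le\E\|\nabla g\|^2$ (the Poincar\'e inequality).
\item $\E[g(w)g(w\cos\theta+w'\sin\theta)]=\sum_k\cos^k\theta\,\E g_k^2$ (Mehler's formula).
\item If $g\ge0$ is a nonzero polynomial of degree at most $2$, then $\Pr(g\le u\,\E g)\le C\sqrt u$ for $u>0$, with an absolute constant \cite[Theorem 8]{CW}.
\item For positive semidefinite matrices, $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ \cite[Theorem X.1.1]{bhatia}.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:align}}\label{app:align}

\emph{Derivatives along a rotation.}
Fix an input $x$ and an integer $q\ge1$. Let $w'$ be an independent copy of $w_0$, let $w(\theta)=w_0\cos\theta+w'\sin\theta$, and let $\partial=d/d\theta$. Each $\partial^kw(\theta)$ is standard Gaussian. We claim that for each layer there is $E_l\in[1,(Cq)^C]$ such that, for all $j$ and $\theta$,
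\begin{equation}\label{eq:rot}
\|z^l_j\|_{L^{2q}}\le E_l,\qquad\|\partial^kz^l_j\|_{L^{2q/k}}\le E_l^k\quad(1\le k\le q).
\end{equation}
For $l=1$ these variables are centered Gaussians of variance at most $1$, so $E_1=\sqrt{2q}$ works.

Assume \eqref{eq:rot} at layer $l$. Fa\`a di Bruno's formula reads
\[
\partial^k\sigma(z)=\sum_\pi\sigma^{(|\pi|)}(z)\prod_{I\in\pi}\partial^{|I|}z,
\]
where $\pi$ runs over the at most $q^k$ partitions of $\{1,\dots,k\}$. Put $F=2q(Bq)^BE_l$. H\"older's inequality and (A3) give $\|\partial^kh^l_j\|_{L^{2q/k}}\le F^k$, and also $\|h^l_j\|_{L^{2q}}\le F$. Next,
\[
\partial^kz^{l+1}_j=\sum_{i=0}^k\binom ki\frac{\langle\partial^{k-i}W^{l+1}_j,\partial^ih^l\rangle}{\sqrt m},
\]
where $W^{l+1}_j$ is the $j$-th row. Given the first $l$ layers, each fraction is a centered Gaussian with variance $\|\partial^ih^l\|^2/m$. For $p=2q/k\ge2$, Minkowski's inequality bounds its $L^p$ norm by $\sqrt p\max_{j'}\|\partial^ih^l_{j'}\|_{L^p}\le\sqrt{2q}F^k$. In the same way, $\|z^{l+1}_j\|_{L^{2q}}\le\sqrt{2q}F$. So $E_{l+1}=2\sqrt{2q}F$ works. Treating the output as layer $L+1$, we find that $\phi(\theta)=f(w(\theta);x)$ satisfies $\E(\partial^q\phi)^2\le(Cq)^{Cq}$.

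\emph{Moments of the Hermite degree.}
Let $\alpha_k(x)$ be the second moment of the degree-$k$ component of $f(\cdot\,;x)$. By Mehler's formula, $\phi$ is stationary with covariance $\sum_k\alpha_k(x)\cos^k\theta$. Note that $\cos^k\theta=\E e^{\mathrm i\theta S_k}$, where $S_k$ is a sum of $k$ independent signs. The $q$-th difference quotient of $\phi$ with step $h$ therefore has second moment
\[
\sum_k\alpha_k(x)\,\E\big(2h^{-1}\sin(hS_k/2)\big)^{2q}.
\]
This quotient is an average of values of $\partial^q\phi$, so its second moment is at most $(Cq)^{Cq}$. Let $h\to0$. Fatou's lemma and $\E S_k^{2q}\ge k^q$ give $\sum_kk^q\alpha_k(x)\le(Cq)^{Cq}$.

\emph{Interpolation.}
Let $\alpha_k$ be the expected squared norm of the degree-$k$ component of $V\bff$. Then $\alpha_0=0$, and
\[
\tau'=\tr[V\Sigma_mV^\top]=\sum_k\alpha_k,\qquad\tau=\sum_kk\alpha_k .
\]
So $\tau'\le\tau$. Since $\|V\|\le1$, we have $\alpha_k\le\sum_i\alpha_k(x_i)$. Splitting the sum at any $\kappa\ge1$ gives, for a constant $C'\ge1$,
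\[
\tau\le\kappa\tau'+\kappa^{1-q}n(C'q)^{C'q}.
\]
Take $q=1+\lceil\log(e+2n/\tau)\rceil$ and $\kappa=e(C'q)^{2C'}$. As $2(q-1)\ge q$, the last term is at most $ne^{1-q}\le\tau/2$. Hence $\tau'\ge\tau/(2\kappa)$, as claimed. The constants do not depend on $m$, so the bounds pass to the limit $(K,\Sigma)$. The last statement is the case $V=v_i^\top$. \qed

\subsection{Proof of Theorem \ref{thm:area}}\label{app:area}

We need two lemmas, proved in Appendices \ref{app:track} and \ref{app:jac}. The first is deterministic.

\begin{lemma}\label{lem:track}
Let $r:\R^p\to\R^n$ and $J:\R^p\to\R^{n\times p}$ be arbitrary maps. Let $u_0=0$, $r_s=r(u_s)$, $g_s=J(u_s)^\top r_s$ and $u_{s+1}=u_s-\eta g_s$. Let $G$ be a matrix with $\eta\|G\|^2\le1$. For $T\ge1$, put $Q=I-\eta GG^\top$ and $A=\eta\sum_{s<T}\|Q^sr_0\|^2$. Suppose $\omega\sqrt{\eta T}\le1/30$ and
\begin{equation}\label{eq:near}
\|J(u)-G\|\le\omega,\qquad\|r(u)-r(u')-G(u-u')\|\le\omega\|u-u'\|
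\end{equation}
whenever $\|u\|,\|u'\|\le5\sqrt A$. Then $\|u_s\|\le5\sqrt A$ for $s\le T$, and
\[
\eta\sum_{s<T}\|r_s\|^2\le20A,\qquad\max_{s<T}\eta(s+1)\|r_s\|^2\le21A,\qquad\|r_T-Q^Tr_0\|\le32\,\omega\sqrt A .
\]
Moreover, at any step for which \eqref{eq:near} holds at $u_s,u_{s+1}$ with $\omega\sqrt\eta\le1/30$,
\begin{equation}\label{eq:descent}
\|r_{s+1}\|^2\le(1+16\eta\omega^2)\|r_s\|^2-\tfrac\eta2\|g_s\|^2 .
\end{equation}
\end{lemma}

Let $\Phi(w)\in\R^{n\times m}$ have rows $h^L(x_i)^\top/\sqrt m$, so that $\bff=\Phi a$.

\begin{lemma}\label{lem:jac}
Assume (A1). There is a function $\sH(w)$ such that $\sum_i\|\nabla^2f(w;x_i)\|^2\le\sH(w)^2$ and, for $\|w'-w\|\le\sqrt m$,
\[
\max\big\{\|J(w')-J(w)\|_F,\ \|\Phi(w')-\Phi(w)\|_F\big\}\le\sH(w)\|w'-w\| .
\]
For a suitable $C_0$, both $\sH(w_0)$ and $\|r_0\|/\sqrt m$ have $L^{4\log m}$ norm at most $H/e$. Also $\|\tr K_0\|_{L^2}\le Cn$.
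\end{lemma}

By Markov's inequality, with probability at least $1-2m^{-4}$ we have $\sH(w_0)\le H$ and $\|r_0\|\le H\sqrt m$. We work on this event, with $u=w-w_0$ and $G=J(w_0)$. Integrating along segments shows that \eqref{eq:near} holds with $\omega=HR$ on each ball $\|u\|\le R$ with $R\le\sqrt m$.

\emph{Part (a).} The case $t=0$ is trivial. Since $A_t\le\eta t\|r_0\|^2$, we have $A_t^2\le A_t\eta tH^2m\le m/150^2$. So $5\sqrt{A_t}\le\sqrt m$. Apply Lemma \ref{lem:track} with $T=t$ and $\omega=5H\sqrt{A_t}$.

\emph{Part (b).} The times covered by (a) form an initial segment. Suppose it has a last element $k$, and let $t>k$. The condition in (a) fails at $k+1$, so
\[
\|\bar r_k\|^2\le\frac{A_{k+1}}{\eta(k+1)}\le150^2H^2A_{k+1}^2 .
\]
Thus $\|\bar r_t\|\le\|\bar r_k\|\le150HA_t$. By monotonicity and (a), $\|r_t\|\le\|r_k\|\le310HA_t$. Add the two bounds.

\emph{Part (c).} Put $\lambda=\lambda_{\min}(K_0)$ and $A=\sup_tA_t$. Then $A\le r_0^\top K_0^{-1}r_0\le\|r_0\|^2/\lambda$, so $A^2\le AH^2m/\lambda\le10^{-8}m$. Hence $R=100\sqrt A\le\sqrt m$, and \eqref{eq:near} holds on the ball of radius $R$ with $\omega=\sqrt\lambda/100$. Also $\eta\lambda\le1$. For a step inside this ball, $\|g_s\|\ge0.99\sqrt\lambda\|r_s\|$, and \eqref{eq:descent} gives
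\begin{equation}\label{eq:PL}
\|r_{s+1}\|^2\le\|r_s\|^2-\tfrac\eta4\|g_s\|^2,\qquad\text{hence}\qquad\eta\|g_s\|\le9\lambda^{-1/2}\big(\|r_s\|-\|r_{s+1}\|\big).
\end{equation}
The time $k=\lceil1/(\eta\lambda)\rceil\le2/(\eta\lambda)$ is covered by (a). Lemma \ref{lem:track} therefore gives $\|u_s\|\le5\sqrt A$ for $s\le k$, and $\|r_{k-1}\|^2\le21\lambda A$.

Suppose $s\ge k$ and $u_0,\dots,u_s$ have norm at most $47\sqrt A$. The next step has length at most $2\sqrt\eta\|r_0\|\le2\sqrt A$, so it stays in the ball of radius $R$. Summing \eqref{eq:PL} from $k-1$ to $s$ gives $\|u_{s+1}\|\le(5+9\sqrt{21})\sqrt A\le47\sqrt A$. By induction \eqref{eq:PL} holds at all steps, and the loss decreases geometrically. \qed

\subsection{Proof of Lemma \ref{lem:track}}\label{app:track}

Write $J_s=J(u_s)$, $E_s=J_s-G$, $e_s=r_s-r_0-Gu_s$ and $d_s=e_{s+1}-e_s$. Note that $\eta(\|G\|+\omega)^2\le5/4$.

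\emph{Bounding the iterates.}
We track the distance to a reference point, as in \cite{JT}. Our reference point is the linearized iterate $u^*=-\eta G^\top\sum_{s<T}Q^sr_0$, which satisfies $r_0+Gu^*=Q^Tr_0$. Consider an eigenvector of $\eta GG^\top$ with eigenvalue $x\in(0,1]$, along which $r_0$ has coefficient $\rho$. It contributes
\[
\eta\rho^2\frac{(1-(1-x)^T)^2}x\ \text{ to }\|u^*\|^2,\qquad\eta\rho^2\frac{1-(1-x)^{2T}}{x(2-x)}\ \text{ to }A .
\]
Hence $\|u^*\|^2\le2A$. Also $\eta T\|Q^Tr_0\|^2\le A$. If $\|u_s\|\le5\sqrt A$, then
\[
\|J_s(u_s-u^*)-r_s\|=\|E_s(u_s-u^*)-e_s-Q^Tr_0\|\le(10+\sqrt2)\,\omega\sqrt A+\sqrt{\frac A{\eta T}}\le b:=\sqrt{\frac{2A}{\eta T}} .
\]
Consequently,
\[
\|u_{s+1}-u^*\|^2-\|u_s-u^*\|^2\le-2\eta\|r_s\|^2+2\eta b\|r_s\|+\tfrac54\eta\|r_s\|^2\le-\tfrac\eta2\|r_s\|^2+4\eta b^2 .
\]
By induction on $t\le T$, we get $\|u_t-u^*\|^2+\frac\eta2\sum_{s<t}\|r_s\|^2\le10A$ and $\|u_t\|\le(\sqrt{10}+\sqrt2)\sqrt A\le5\sqrt A$.

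\emph{Approximate descent.}
We have $\|d_s\|\le\omega\eta\|g_s\|$ and
\[
r_{s+1}-r_s=-\eta Gg_s+d_s=-\eta J_sg_s+\eta E_sg_s+d_s .
\]
Therefore $\|r_{s+1}\|^2-\|r_s\|^2\le-2\eta\|g_s\|^2+4\eta\omega\|r_s\|\|g_s\|+\frac54\eta\|g_s\|^2$. Since $4\omega\|r_s\|\|g_s\|\le\frac14\|g_s\|^2+16\omega^2\|r_s\|^2$, this proves \eqref{eq:descent}.

As $16\eta T\omega^2\le16/900$, it follows that $\|r_s\|^2\le1.02\|r_{s'}\|^2$ for $s'\le s\le T$. Averaging over $s'$ gives $\eta(s+1)\|r_s\|^2\le21A$ for $s<T$. Let $k=\lfloor T/2\rfloor$. Summing \eqref{eq:descent} gives $\frac\eta2\sum_{s=k}^{T-1}\|g_s\|^2\le1.02\|r_k\|^2$. By Cauchy--Schwarz and $T-k\le k+1$,
\begin{equation}\label{eq:path}
\eta\sum_{s=k}^{T-1}\|g_s\|\le\sqrt{2.04\cdot21A}\le7\sqrt A .
\end{equation}

\emph{Bounding the deviation.}
Unrolling $r_{s+1}=Qr_s-\eta GE_s^\top r_s+d_s$ gives
\[
r_T-Q^Tr_0=-\eta\sum_{s<T}Q^{T-1-s}GE_s^\top r_s+\sum_{s=k}^{T-1}Q^{T-1-s}d_s+\sum_{s<k}Q^{T-1-s}d_s .
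\]
Since $x(1-x)^j\le1/(j+1)$ on $[0,1]$, we have $\|Q^jG\|^2\le1/(\eta(j+1))$ and $\|Q^j-Q^{j+1}\|\le1/(j+1)$. The first term therefore has norm at most
\[
\omega\sqrt{21A}\sum_{j=1}^T\frac1{\sqrt{j(T+1-j)}}\le\omega\sqrt{21A}\int_0^{T+1}\frac{dx}{\sqrt{x(T+1-x)}}=\pi\omega\sqrt{21A}\le15\,\omega\sqrt A,
\]
where we used convexity of the integrand. The second term is at most $7\omega\sqrt A$ by \eqref{eq:path}. By summation by parts and $e_0=0$, the third term equals
\[
Q^{T-k}e_k+\sum_{s=1}^{k-1}(Q^{T-s}-Q^{T-1-s})e_s .
\]
Its norm is at most $5\omega\sqrt A\,\big(1+\sum_{s=1}^{k-1}(T-s)^{-1}\big)\le10\,\omega\sqrt A$. The three bounds add up to $32\,\omega\sqrt A$. \qed

\subsection{Proof of Lemma \ref{lem:jac}}\label{app:jac}

As in \cite{LZB}, curvature is controlled by the largest entry of the back-propagated vectors. We need this entry only at the base point $w$, which avoids powers of the radius.

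Fix an input. Let $D^l=\mathrm{diag}(\sigma'(z^l))$, $b^L=a$ and $b^{l-1}=(W^l)^\top D^lb^l/\sqrt m$. Then
\[
\nabla_{W^l}f=D^lb^l(h^{l-1})^\top/m,\qquad\nabla_af=h^L/\sqrt m .
\]
At the point $w$, define
\[
M=1+m^{-1/2}\max\{\|z^1\|,\|W^2\|,\dots,\|W^L\|,\|a\|\},\qquad\nu=1+\max_{1\le l\le L}\|b^l\|_\infty .
\]
In this proof, $\lesssim$ hides a factor $CM^C$. Let $\rho=\|w'-w\|\le\sqrt m$, and let $\Delta$ denote the change from $w$ to $w'$. At both points, $\|h^l\|,\|b^l\|\lesssim\sqrt m$, so $\|\nabla f\|\lesssim1$. We have $\|\Delta z^1\|\le\rho$ and $\|\Delta z^l\|\lesssim\rho+\|\Delta z^{l-1}\|$. Hence $\|\Delta z^l\|,\|\Delta h^l\|\lesssim\rho$. For the backward pass, $\|\Delta b^L\|\le\rho$ and
\[
\|\Delta(D^lb^l)\|\le B\|\Delta b^l\|+\nu\|\Delta\sigma'(z^l)\|,\qquad\|\Delta b^{l-1}\|\lesssim\rho+\|\Delta(D^lb^l)\|\quad(l\ge2).
\]
Backward induction and the gradient formulas give
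\begin{equation}\label{eq:layer}
\|\Delta\nabla f\|\lesssim m^{-1/2}\Big(\rho+\nu\max_l\|\Delta\sigma'(z^l)\|\Big).
\end{equation}
Under (A1), $\|\Delta\sigma'(z^l)\|\lesssim\rho$. So the two Lipschitz bounds hold with $\sH^2=\frac Cm\sum_iM_i^C\nu_i^2$, where $M_i,\nu_i$ belong to the input $x_i$. Letting $\rho\to0$ for each input gives the Hessian bound.

Now let $w=w_0$. A standard Gaussian $m\times m$ matrix has expected norm at most $2\sqrt m$. By Gaussian concentration, $\|M\|_{L^p}\le C(1+\sqrt{p/m})$, which is bounded for $p=O(\log m)$. Each entry $b^l_j$, and also $f$, has the form $a^\top\xi$ with $\xi$ independent of $a$ and $\|\xi\|\lesssim1$. For $p=8\log m$, its $L^p$ norm is therefore at most $C\sqrt p$. Hence $\|\nu\|_{L^p}\le1+C(Lm)^{1/p}\sqrt p\le C\sqrt{\log m}$. The Cauchy--Schwarz and Minkowski inequalities give the stated moment bounds. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

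We first control the mean and the fluctuations of $K_0$. Finite-width corrections of order $1/m$ are well known, see \cite{hanin}. We include a proof that is uniform in the inputs.

\begin{lemma}\label{lem:bias}
Under (A2), the limits $K$ and $\Sigma$ exist, $\Sigma\preceq K$, and all entries of $K_m-K$ and $\Sigma_m-\Sigma$ are at most $C/m$ in absolute value.
\end{lemma}
\begin{proof}
Let a dot denote the derivative at $w_0$ in an independent standard Gaussian direction. Then $K_m(x,x')=\E[\dot f(x)\dot f(x')]$. Put $\zeta^l_j=(z^l_j(x),z^l_j(x'),\dot z^l_j(x),\dot z^l_j(x'))$, and treat the output as layer $L+1$. Given the earlier layers, the $\zeta^l_j$ are independent with law $N(0,\Gamma^l)$. Here $\Gamma^1$ is deterministic with entries bounded by $1$, and
\[
\Gamma^{l+1}=\frac1m\sum_j\psi(\zeta^l_j),\qquad\psi=\xi\xi^\top+\chi\chi^\top,
\]
where $\xi=(\sigma(\zeta_1),\sigma(\zeta_2),\sigma'(\zeta_1)\zeta_3,\sigma'(\zeta_2)\zeta_4)$ and $\chi=(0,0,\sigma(\zeta_1),\sigma(\zeta_2))$. Both $\Sigma_m(x,x')$ and $K_m(x,x')$ are entries of $\E\Gamma^{L+1}$. For $L=1$ this matrix does not depend on $m$.

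Let $L\ge2$. Put $\Psi(\Gamma)=\E\psi(N(0,\Gamma))$, $\Gamma^1_*=\Gamma^1$ and $\Gamma^{l+1}_*=\Psi(\Gamma^l_*)$. Along segments of positive semidefinite matrices, Gaussian interpolation gives
\[
\frac d{ds}\Psi(\Gamma+s\Delta)=\frac12\sum_{i,j}\Delta_{ij}\,\E\,\partial_{ij}\psi(N(0,\Gamma+s\Delta)).
\]
The function $\psi$ is $C^4$ with polynomially bounded derivatives, so we may apply this twice. Thus $\Psi(\Gamma)-\Psi(\Gamma^l_*)$ is a bounded linear function of $\Gamma-\Gamma^l_*$ plus a remainder of norm at most $C(1+\|\Gamma\|)^C\|\Gamma-\Gamma^l_*\|^2$.

We claim that $\Gamma^l-\Gamma^l_*$ is $O(m^{-1/2})$ in every fixed $L^p$. Given the claim at layer $l$, the expansion gives the same bound for $\Psi(\Gamma^l)-\Gamma^{l+1}_*$. The difference $\Gamma^{l+1}-\Psi(\Gamma^l)$ is an average of $m$ conditionally independent centered terms with bounded moments. It is $O(m^{-1/2})$ in $L^p$ by the Marcinkiewicz--Zygmund inequality, which proves the claim. Taking expectations in the expansion now gives
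\[
\|\E\Gamma^{l+1}-\Gamma^{l+1}_*\|\le C\|\E\Gamma^l-\Gamma^l_*\|+C/m,
\]
and the entrywise bounds follow. Finally, $\Sigma_m\preceq K_m$ passes to the limit.
\end{proof}

If $\Delta$ is either of these two differences, then $\|\Delta\|,|\tr\Delta|\le Cn/m$. So for $0\preceq V\preceq I$,
\begin{equation}\label{eq:trace}
|\tr[V\Delta]|\le|\tr\Delta|+\|\Delta\|\tr(I-V)\le\frac{Cn}m\big(1+\tr(I-V)\big).
\end{equation}

The next lemma applies the Poincar\'e inequality to inner products of gradients, an idea taken from second-order Poincar\'e inequalities \cite{chatterjee}.

\begin{lemma}\label{lem:sqrt}
Assume (A2) and $m\ge n\eta T$. Put $S=(K+\mu I)^{1/2}$ and $\omega_0=\|(K_0+\mu I)^{1/2}-S\|$. Then $\E\omega_0^2\le CH^2D_T$.
\end{lemma}
\begin{proof}
Let $s_i=\sqrt{\lambda_i+\mu}$ and $F_i=v_i^\top\bff$. Then $v_i^\top K_0v_j=\langle\nabla F_i,\nabla F_j\rangle$. Define a symmetric matrix $X$ by $v_i^\top Xv_j=v_i^\top(K_0-K_m)v_j/(s_i+s_j)$, so that $K_0-K_m=SX+XS$. Since the $v_i$ are orthonormal, every vector $\xi$ satisfies
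\[
\sum_i\|\nabla^2F_i\,\xi\|^2=\sum_i\|\nabla^2f(x_i)\,\xi\|^2\le\sH^2\|\xi\|^2 .
\]
By the Poincar\'e inequality and symmetry in $i,j$,
\[
\E\|X\|_F^2\le4\sum_{i,j}\frac{\E\|\nabla^2F_i\,\nabla F_j\|^2}{(s_i+s_j)^2}\le4\,\E[\sH^2Z],\qquad Z=\sum_j\frac{\|\nabla F_j\|^2}{s_j^2}=\tr[S^{-2}K_0].
\]
We have $n/\mu\le m$. So \eqref{eq:trace} with $V=\mu S^{-2}$ gives $\E Z\le CD_T$, and Lemma \ref{lem:jac} gives $\|Z\|_{L^2}\le Cm$. With $p=2\log m>2$, H\"older's inequality yields
\[
\E[\sH^2Z]\le\|\sH^2\|_{L^p}(\E Z^2)^{1/p}(\E Z)^{1-2/p}\le CH^2D_T .
\]
Now $K_0+\mu I=(S+X)^2-X^2+(K_m-K)$. Write $|Y|=(Y^2)^{1/2}$. The square-root inequality gives
\[
\big\|(K_0+\mu I)^{1/2}-|S+X|\big\|\le\|X\|+C\sqrt{n/m}.
\]
Since $S+X\succeq-\|X\|I$, we have $\big\||S+X|-(S+X)\big\|\le2\|X\|$. Hence $\omega_0\le4\|X\|+C\sqrt{n/m}$, and the lemma follows.
\end{proof}

For $\lambda\in[0,\|K\|]$ and $t\le T$,
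\[
\eta\sum_{s<T}(1-\eta\lambda)^{2s}\le\frac2{\lambda+\mu},\qquad1-(1-\eta\lambda)^{2t}\le\frac{4\lambda}{\lambda+\mu}.
\]
Expanding in the basis $(v_i)$ shows that $\Lambda_t$ is nonincreasing. Using $\Sigma\preceq K$, and then \eqref{eq:trace} with $V=P^{2t}$, we obtain
\begin{equation}\label{eq:mean}
\eta T\Lambda_T\le\eta\sum_{s<T}\Lambda_s\le2D_T,\qquad\big|\E\|P^tr_0\|^2-\Lambda_t\big|\le\frac{CnD_T}m\quad(t\le T).
\end{equation}

\emph{Part (a).}
The width condition gives $m\ge n\eta T$ and $2m^{-4}\le\gamma/3$. Put $\tilde A=\eta\sum_{s<T}\|P^sr_0\|^2$. By \eqref{eq:mean}, $\E\tilde A\le CD_T$. By Markov's inequality, with probability at least $1-\gamma$ the event of Theorem \ref{thm:area} holds together with
\[
\tilde A\le CD_T/\gamma,\qquad\omega_0^2\le CH^2D_T/\gamma .
\]
For $C_\gamma$ large, the width condition then gives $\omega_0\sqrt{\eta T}\le1/30$. Since $\eta\|S\|^2\le3/2$,
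\[
\eta\|K_0\|\le\eta(\|S\|+\omega_0)^2-\eta\mu\le\tfrac12+\tfrac2{30}\sqrt{3/2}+\tfrac1{900}<1 .
\]

Put $\eta'=\eta/(1+\eta\mu)$. Then $\eta'\|S\|^2\le1$, and for every matrix $Y$,
\[
I-\eta'(Y+\mu I)=(1+1/T)^{-1}(I-\eta Y).
\]
Apply Lemma \ref{lem:track} to the affine map $r(u)=r_0+(K_0+\mu I)^{1/2}u$ and its Jacobian, with $G=S$, $\omega=\omega_0$, step size $\eta'$ and any horizon $t\le T$. Its residuals are $(1+1/T)^{-s}\bar r_s$, and its reference residuals are $(1+1/T)^{-s}P^sr_0$. Its area is at most $(\eta'/\eta)\tilde A$. As $(1+1/T)^T\le e$, the lemma gives
\[
\max_{t\le T}\|\bar r_t-P^tr_0\|\le32e\,\omega_0\sqrt{\tilde A}\le CHD_T/\gamma,\qquad A_T\le20e^2\tilde A\le CD_T/\gamma .
\]
The second bound and the width condition give $H^2A_T\eta T\le150^{-2}$. Theorem \ref{thm:area}(a) then yields $\max_{t\le T}\|r_t-\bar r_t\|\le CHD_T/\gamma$. Adding the two errors proves (a).

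\emph{Part (b).}
By \eqref{eq:mean} and $\Lambda_T\le Cn$, condition \eqref{eq:width} implies the condition in (a) with $\gamma/4$ in place of $\gamma$. Put $\kappa=HD_T/\sqrt{\Lambda_T}$. By enlarging the constant in \eqref{eq:width}, we can make $\kappa/\varepsilon$ smaller than any prescribed constant depending on $L,B,\gamma$. By (a), with probability at least $1-\gamma/4$,
\begin{equation}\label{eq:couple}
\|r_t-P^tr_0\|\le C_\gamma\kappa\sqrt{\Lambda_t}\qquad\text{for all }t\le T .
\end{equation}
This proves the first claim.

Fix $1\le t\le T$ and put $U=\|P^tr_0\|$. By \eqref{eq:mean}, $|\sqrt{\E U^2}-\sqrt{\Lambda_t}|\le C\kappa\sqrt{\Lambda_t}$. By the Poincar\'e inequality and Lemma \ref{lem:sqrt},
\[
\Var U\le\E\|P^tJ(w_0)\|^2\le\E\|P^t(K_0+\mu I)^{1/2}\|^2\le2\|P^tS\|^2+2\,\E\omega_0^2\le\frac C{\eta t}.
\]
Every random variable $Y\ge0$ with finite variance satisfies
\begin{equation}\label{eq:rms}
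\E\big(Y-\sqrt{\E Y^2}\big)^2=2\,\E Y^2-2\sqrt{\E Y^2}\,\E Y\le2\Var Y .
\end{equation}
So $|U-\sqrt{\E U^2}|\le C_\gamma/\sqrt{\eta t}$ with probability at least $1-\gamma/8$. With \eqref{eq:couple}, this gives the first bound in \eqref{eq:law}.

For the second bound, Markov's inequality gives $U\le C_\gamma\sqrt{\Lambda_t}$ with probability at least $1-\gamma/8$. Define $Y\ge0$ by
\[
Y^2=\E[U^2\mid W^1,\dots,W^L]=\|P^ty\|^2+\|P^t\Phi(w_0)\|_F^2 .
\]
Then $\E Y^2=\E U^2$. Lemma \ref{lem:jac} and the Poincar\'e inequality give $\Var Y\le H^2\le\kappa^2\Lambda_t$. By \eqref{eq:rms}, $Y\ge\sqrt{\Lambda_t}/2$ with probability at least $1-\gamma/8$. Given the hidden layers, $U^2$ is a nonnegative polynomial of degree at most $2$ in the Gaussian vector $a$. The Carbery--Wright inequality gives $U\ge\gamma Y/C$ with probability at least $1-\gamma/8$. For $\kappa$ small enough, \eqref{eq:couple} transfers both bounds on $U$ to $\|r_t\|$. The failure probabilities add up to less than $\gamma$. \qed

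\subsection{Proof of Theorem \ref{thm:relu}}\label{app:relu}

Inequality \eqref{eq:layer}, the bound $\|\Delta z^l\|\le CM^C\rho$, and the moment bounds for $M$ and $\nu$ do not use $\sigma''$. They remain valid for ReLU. We bound $\|\Delta\sigma'(z^l)\|^2$ by counting sign changes, as in \cite{allenzhu}.

Given the earlier layers, the entries of $z^l$ at $w_0$ are independent with law $N(0,\|h^{l-1}\|^2/m)$. By Bernstein's inequality, $\|h^l\|^2\ge\|h^{l-1}\|^2/4$ except with probability $e^{-m/C}$. On these events all the variances are at least $4^{-L}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function of the entries is within $m^{-1/3}$ of the true one, except with probability $2e^{-2m^{1/3}}$. Take a union bound over inputs and layers. On the resulting event, for every $s\ge m^{-1/3}$, at most $Cms$ entries of each $z^l$ lie in $[-s,s]$.

Let $\|w-w_0\|\le\rho\le\sqrt m$ and $s=((1+\rho^2)/m)^{1/3}$. An entry outside $[-s,s]$ changes sign only if it moves by at least $s$. Hence
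\[
\|\Delta\sigma'(z^l)\|^2\le Cms+CM^C\rho^2/s^2\le CM^Cms .
\]
Also $\rho/\sqrt m\le\sqrt s$. So \eqref{eq:layer} gives $\|J(w)-J(w_0)\|^2\le Cs\sum_iM_i^C\nu_i^2$. By the moment bounds, the sum is at most $Cn\log m$ except with probability $m^{-4}$. Taking $\rho=5\sqrt{A_t}$ gives the first inequality in \eqref{eq:near} with $\omega=\omega_t$.

There are finitely many activation patterns. On the set where a given pattern occurs, $\bff$ agrees with a polynomial whose Jacobian is $J$. As $\bff$ is locally Lipschitz, $J$ is its derivative almost everywhere. Therefore $w\mapsto\bff(w)-J(w_0)w$ is $\omega_t$-Lipschitz on the ball, which is the second inequality in \eqref{eq:near}. Lemma \ref{lem:track} completes the proof. \qed

\end{document}
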